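# A Short Proof that NBS Is Near-Optimal in Necessary Expansions with Consistent Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

When its heuristics are consistent, an admissible, deterministic, black-box, front-to-end bidirectional search must expand at least one state of every "surely expanded" (s.e.) pair. Chen, Holte, Sandra Zilles and Sturtevant showed that their algorithm NBS covers these pairs with at most $2\mathrm{VC}$ expansions, where $\mathrm{VC}$ is the size of a smallest cover. This paper gives a short, complete proof. All that the bound requires of NBS follows from one inequality, applied to two pairs of states. The proof needs neither the admissibility of NBS nor the theorem that s.e. pairs must be expanded. We prove both of these separately, and show that no algorithm in the class improves on the factor two at any positive value of $\mathrm{VC}$. As in the original theorem, expansions made after the s.e. pairs are covered are not counted.

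## 1 Introduction

A search algorithm can be judged by comparing its work on an instance with the work that no correct algorithm could avoid there. For front-to-end bidirectional search with consistent heuristics, Chen et al. [2017] measure the unavoidable work by $\mathrm{VC}$, the size of a minimum vertex cover of the graph of s.e. pairs. Their main theorem states that NBS covers this graph with at most $2\mathrm{VC}$ expansions.

Their idea is that NBS imitates the greedy vertex cover algorithm, which repeatedly takes both ends of an uncovered edge. The difficulty is to show that it really does so. The graph is defined by true distances and involves all states, whereas NBS sees only open states and tentative costs. Three facts are needed:

1. NBS never expands a state twice in the same direction.
2. While some s.e. pair is uncovered, any pair that NBS selects is s.e.
3. While some s.e. pair is uncovered, NBS does not stop.

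The published proof is a three-sentence sketch that does not establish these facts. The first rests on a remark about tie-breaking, stated without proof. The second is not argued. The third can be obtained from the admissibility of NBS, whose proof is omitted, together with the adversary theorem of Eckerle et al. [2017].

This paper replaces those ingredients with one observation: *the best open pair, ranked by tentative costs, is at least as good as every pair still awaiting expansion, ranked by true distances.* Comparing the selected pair with itself gives the first fact. Comparing it with an uncovered s.e. pair gives the other two. We never need to know how the two searches meet, when a solution is found, or that the lower bound of NBS grows monotonically.

Lemma 2 and Theorem 3 contain the entire proof of the $2\mathrm{VC}$ bound. It has the original hypotheses, so directed graphs, zero-cost edges and infinite heuristic values are allowed. The remaining results supply the rest of the near-optimality claim, and none of them is used to prove the bound. Theorem 3, Corollary 4 and Theorem 5 are numbered as in [Chen et al., 2017].

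## 2 Related Work

NBS, the Must-Expand Graph and the factor-two theorems are due to Chen et al. [2017]. We keep their counting step, which is the classical greedy analysis of vertex cover [Papadimitriou and Steiglitz, 1982]. Lemma 2 is the basic lemma of Hart et al. [1968] for A\*. Our first use of the main inequality extends to pairs their argument that A\* with a consistent heuristic expands states at optimal cost. Theorem 1 and the idea of proving it by hiding a shortcut come from Eckerle et al. [2017], following Dechter and Pearl [1985].

For admissibility, Chen et al. point to the proof for MM [Holte et al., 2017]. That proof tracks the two frontiers along an optimal path and distinguishes whether the path has been "found". Zou et al. [2026] still follow this plan. Section 7 uses one invariant and two applications of Lemma 2 instead. NBS is also treated in the thesis of Chen [2022], whose proofs we have not examined; our comparison is with the conference paper and the arguments on which it relies.

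Shaham et al. [2017] study the minimum cover itself, but its structure is not needed here. Haeupler et al. [2025] prove that bidirectional Dijkstra is instance-optimal up to a constant factor on positively weighted multigraphs, counting edge queries and using no heuristics. Bertram et al. [2026] and Požar [2026] correct and extend that work.

## 3 Terminology and Notation

A problem instance consists of a finite directed graph of states with edge costs $c(u,v)\ge0$, a start $s$, a goal $t$, and heuristics $h_F,h_B$ with values in $[0,\infty]$. Let $d(u,v)$ be the cost of a cheapest path from $u$ to $v$, or $\infty$ if there is none. Write
$$d_F(u)=d(s,u),\qquad d_B(v)=d(v,t),\qquad C^*=d(s,t).$$

The class $I_{AD}$ contains the instances with $C^*<\infty$ whose heuristics are *admissible*: $h_F(x)\le d(x,t)$ and $h_B(x)\le d(s,x)$ for all $x$. Its subclass $I_{CON}$ also requires them to be *consistent*: for all $x,y$,
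$$h_F(x)\le d(x,y)+h_F(y),\qquad h_B(y)\le d(x,y)+h_B(x).$$

A forward expansion of a state generates its successors, and a backward expansion generates its predecessors. A *DXBB algorithm* [Eckerle et al., 2017] is deterministic. It begins with $s$ in the forward direction and $t$ in the backward direction, and discovers other states only by expanding states already generated in that direction. It has only black-box access to costs and heuristics. It is *admissible* if it solves every instance in $I_{AD}$ optimally.

## 4 Pairs that Must Be Expanded

**Definition 1.** For states $u,v$ let
$$lb^*(u,v)=\max\{d_F(u)+h_F(u),\ d_B(v)+h_B(v),\ d_F(u)+d_B(v)\}.$$
The pair $(u,v)$ is *s.e.* if $lb^*(u,v)<C^*$. It is *covered* once $u$ has been expanded forward or $v$ backward.

**Definition 2.** The *Must-Expand Graph* $G_{MX}(I)$ has two vertices $u_F,u_B$ for each state $u$, and an edge $u_Fv_B$ for each s.e. pair $(u,v)$. The size of its smallest vertex cover is $\mathrm{VC}(I)$.

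The following theorem explains why $\mathrm{VC}(I)$ is the right benchmark.

**Theorem 1** [Eckerle et al., 2017; Chen et al., 2017]**.** *On $I\in I_{CON}$, every admissible DXBB algorithm covers all s.e. pairs, and makes at least $\mathrm{VC}(I)$ expansions in doing so.*

*Proof.* Suppose the algorithm leaves the s.e. pair $(u,v)$ uncovered. Put
$$e=lb^*(u,v)-d_F(u)-d_B(v)\ge0.$$
Add a new state $z$ with $h_F(z)=h_B(z)=0$, an edge $(u,z)$ of cost $e$, and an edge $(z,v)$ of cost $0$. Below, distances refer to the original instance. A simple path from an old state $x$ to $t$ through $z$ costs at least
$$d(x,u)+e+d_B(v)\ \ge\ d(x,u)+h_F(u)\ \ge\ h_F(x).$$
Thus $h_F$ remains admissible, and by symmetry so does $h_B$.

The algorithm never generates $z$, so it returns the same solution of cost $C^*$. But the new instance has a solution of cost $lb^*(u,v)<C^*$, a contradiction. Hence the expansions form a vertex cover of $G_{MX}(I)$. ∎

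## 5 The NBS Algorithm

NBS stores at most one path per state in each direction. We record only the costs of these paths, the *labels* $g_F$ and $g_B$, with $\infty$ for a state not yet generated. Define
$$lb(u,v)=\max\{g_F(u)+h_F(u),\ g_B(v)+h_B(v),\ g_F(u)+g_B(v)\}.$$
An *open pair* is an element of $Open_F\times Open_B$. NBS ranks open pairs by $lb$, then by forward cost, then by backward cost. This is the lexicographic order $\preceq$ on
$$key(u,v)=\big(lb(u,v),\ g_F(u),\ g_B(v)\big).$$
Remaining ties are broken arbitrarily.

```
Algorithm 1: NBS
  g_F(s) ← 0;  g_B(t) ← 0;  all other labels ← ∞
  Open_F ← {s};  Open_B ← {t};  C ← ∞  (C ← 0 if s = t)
  while some open pair has lb < C:
      select an open pair (p,q) of least key
      Forward-Expand(p);  Backward-Expand(q)
  return C

Algorithm 2: Forward-Expand(p)    (Backward-Expand is symmetric)
  remove p from Open_F
  for each edge (p,w):
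      g' ← g_F(p) + c(p,w)
      if w ∈ Open_B:   C ← min(C, g' + g_B(w))
      if g' < g_F(w):  g_F(w) ← g';  insert w into Open_F
```

Three details differ from the original pseudocode. We handle the trivial case $s=t$. We correct a misprint that places insertion into $Open_F$ inside the duplicate test. Finally, the original fixes $p$ before minimizing the backward cost. This yields the same choices, because candidates for $p$ with equal labels have the same partners at the minimum $lb$.

Finite labels and finite values of $C$ are costs of actual paths. Therefore $g_F\ge d_F$, $g_B\ge d_B$ and $C\ge C^*$ at all times. A label is *exact* if it equals the corresponding distance. An exact label cannot decrease, so a state expanded with an exact label is never reopened in that direction.

## 6 The Factor-Two Bound on State Expansions

Call $u$ *forward-pending* if $d_F(u)<\infty$ and $u$ has not yet been expanded forward with an exact label. Define *backward-pending* in the same way. A pair $(u,v)$ is *pending* if $u$ is forward-pending and $v$ is backward-pending. Every open pair is pending, and so is every uncovered s.e. pair. Statements about the open lists in this section refer to moments when NBS tests its loop condition.

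**Lemma 2.** *If $u$ is forward-pending, some $x\in Open_F$ satisfies $g_F(x)+d(x,u)=d_F(u)$. If $v$ is backward-pending, some $y\in Open_B$ satisfies $d(v,y)+g_B(y)=d_B(v)$.*

*Proof.* Let $x$ be the first forward-pending state on a cheapest path from $s$ to $u$. Either $x=s$ or its predecessor was expanded with an exact label, so $g_F(x)$ is exact. The state $x$ was put in $Open_F$ with that label and, being pending, has not left. The backward case is symmetric. ∎

**Theorem 3.** *On $I\in I_{CON}$, NBS covers all s.e. pairs within its first $2\mathrm{VC}(I)$ expansions. The iterations it takes to do so are exactly those that select a pair with $lb<C^*$.*

*Proof.* Let $key^*(u,v)=\big(lb^*(u,v),d_F(u),d_B(v)\big)$. Given a pending pair $(u,v)$, take the open pair $(x,y)$ from Lemma 2. Then $g_F(x)\le d_F(u)$, and consistency gives
$$g_F(x)+h_F(x)\ \le\ g_F(x)+d(x,u)+h_F(u)\ =\ d_F(u)+h_F(u).$$
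The same holds for $y$ and $v$ in the backward direction. So $key(x,y)$ is at most $key^*(u,v)$ in every coordinate. Hence, if any pair is pending, an open pair exists, and each open pair $(p,q)$ of least key satisfies
$$key(p,q)\ \preceq\ key^*(u,v)\qquad\text{for every pending pair }(u,v).\tag{1}$$

*Take $(u,v)=(p,q)$.* No coordinate of $key(p,q)$ is below the corresponding coordinate of $key^*(p,q)$, so (1) forces equality. Thus $lb(p,q)=lb^*(p,q)$, and NBS expands states only with exact labels. In particular, it expands no state twice in the same direction.

*Take $(u,v)$ to be an uncovered s.e. pair, if there is one.* Now (1) gives
$$lb^*(p,q)=lb(p,q)\le lb^*(u,v)<C^*\le C.$$
So NBS does not stop, and the pair it selects is s.e.

Until all s.e. pairs are covered, NBS therefore keeps selecting edges of $G_{MX}(I)$, no two of which share a vertex. A vertex cover contains an end of each. Hence there are at most $\mathrm{VC}(I)$ such iterations, with two expansions apiece, and all have $lb<C^*$. Conversely, a selected pair with $lb<C^*$ is s.e., and it is uncovered when selected because no expansion is repeated. ∎

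Together with Theorem 1, this compares NBS with every competitor.

**Corollary 4.** *On $I\in I_{CON}$, NBS uses at most twice as many expansions to cover the s.e. pairs as any admissible DXBB algorithm uses to cover them.*

Chen et al. show that the factor two is best possible using two instances with $\mathrm{VC}=1$. An adversary argument of a familiar kind, which cuts short the side an algorithm neglects, works for every positive value of $\mathrm{VC}$.

**Theorem 5.** *For every admissible DXBB algorithm $A$ and every integer $k\ge1$, there is an instance $I\in I_{CON}$ with $\mathrm{VC}(I)=k$ on which $A$ expands at least $2k$ distinct states to cover the s.e. pairs. Some admissible DXBB algorithm solves $I$ with $k$ expansions in total.*

*Proof.* For $m,n\in\{k,2k\}$, let $I_{m,n}$ have zero heuristics, an edge $(s,t)$ of cost $4k$, and two disjoint chains of unit-cost edges
$$s=a_1\to a_2\to\dots\to a_m,\qquad b_n\to\dots\to b_2\to b_1=t.$$
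Here $C^*=4k$, and the s.e. pairs are exactly the pairs $(a_i,b_j)$. Call $a_i$ *done* once it is expanded forward, and $b_j$ once it is expanded backward. All s.e. pairs are covered precisely when one whole chain is done, so $\mathrm{VC}(I_{m,n})=\min(m,n)$.

Run $A$ on $I_{2k,2k}$ and pause when $2k-1$ states are done. This moment arrives by Theorem 1. One chain has fewer than $k$ done states; by symmetry, say the first. Its done states form an initial segment, so $a_k$ is not done. Up to the pause, $A$ therefore runs identically on $I=I_{k,2k}$. Neither chain of $I$ is then wholly done, so $A$ must expand a $2k$-th state.

Forward uniform-cost search, stopping when it selects $t$, solves $I$ by expanding only $a_1,\dots,a_k$. ∎

## 7 Admissibility of NBS

It remains to check that NBS is itself admissible. Consistency is not assumed in this section.

**Theorem 6.** *On every $I\in I_{AD}$, NBS terminates and returns $C^*$.*

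*Proof.* Labels change only by strictly decreasing, and costs are nonnegative. So every finite label is the cost of a simple path. Hence there are finitely many insertions into the open lists, and NBS terminates.

We claim that at all times
$$C\le g_F(x)+g_B(x)\qquad\text{for every state }x.\tag{2}$$
This holds initially. Suppose $g_F(w)$ is lowered to $g_F(p)+c(p,w)$. If $w\in Open_B$, the update of $C$ preserves (2). Otherwise, either $g_B(w)=\infty$ or $w$ was expanded backward with its present label. In both cases $g_B(p)\le c(p,w)+g_B(w)$, so
$$C\le g_F(p)+g_B(p)\le g_F(w)+g_B(w).$$
Backward updates are symmetric.

Now suppose $C>C^*$ when the loop condition is tested. By (2), $g_F(t)>C^*$, so $t$ is forward-pending. Lemma 2 gives $x\in Open_F$ with $g_F(x)+d_B(x)=C^*$. By (2) again, $g_B(x)>d_B(x)$, so $x$ is backward-pending. Lemma 2 then gives $y\in Open_B$ with
$$g_F(x)+d(x,y)+g_B(y)=C^*.$$
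Since the heuristics are admissible, $h_F(x)\le d(x,y)+g_B(y)$ and $h_B(y)\le g_F(x)+d(x,y)$. Thus $lb(x,y)\le C^*<C$, and NBS continues. It can stop only with $C=C^*$. ∎

## 8 Conclusion

With consistent heuristics, minimizing over the open pairs amounts to minimizing over all pending pairs at their true distances. By this one fact, NBS runs the greedy vertex cover algorithm on a graph that it never builds, and the $2\mathrm{VC}$ bound follows. Like the theorem of Chen et al., the bound places no limit on iterations with $lb=C^*$.

## References

[Bertram et al., 2026] C. Bertram, M. V. Jensen, M. Thorup, H. Wang, and S. Yan. Instance-optimality of bidirectional Dijkstra on simple graphs. arXiv:2608.24380, 2026.

[Chen, 2022] J. Chen. *Revisiting the Theory and Practice of Bidirectional and Suboptimal Heuristic Search Algorithms*. PhD thesis, University of Alberta, 2022.

[Chen et al., 2017] J. Chen, R. C. Holte, S. Zilles, and N. R. Sturtevant. Front-to-end bidirectional heuristic search with near-optimal node expansions. In *IJCAI*, pages 489–495, 2017. arXiv:1703.03868.

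[Dechter and Pearl, 1985] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *J. ACM*, 32(3):505–536, 1985.

[Eckerle et al., 2017] J. Eckerle, J. Chen, N. R. Sturtevant, S. Zilles, and R. C. Holte. Sufficient conditions for node expansion in bidirectional heuristic search. In *ICAPS*, pages 79–87, 2017.

[Haeupler et al., 2025] B. Haeupler, R. Hladík, V. Rozhoň, R. E. Tarjan, and J. Tětek. Bidirectional Dijkstra's algorithm is instance-optimal. In *SOSA*, 2025. Corrected version: arXiv:2410.14638.

[Hart et al., 1968] P. E. Hart, N. J. Nilsson, and B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Trans. Systems Science and Cybernetics*, 4(2):100–107, 1968.

[Holte et al., 2017] R. C. Holte, A. Felner, G. Sharon, N. R. Sturtevant, and J. Chen. MM: A bidirectional search algorithm that is guaranteed to meet in the middle. *Artificial Intelligence*, 252:232–266, 2017.

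[Papadimitriou and Steiglitz, 1982] C. H. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.

[Požar, 2026] M. Požar. On the instance optimality of bidirectional Dijkstra's algorithm. arXiv:2608.26952, 2026.

[Shaham et al., 2017] E. Shaham, A. Felner, J. Chen, and N. R. Sturtevant. The minimal set of states that must be expanded in a front-to-end bidirectional search. In *SoCS*, pages 82–90, 2017.

[Zou et al., 2026] A. Zou, M. S. Saleem, and M. Likhachev. Front-to-attractors: Modifying the front-to-front heuristic in bidirectional search. arXiv:2606.07047, 2026.
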